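\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bs}{\boldsymbol}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ol}{\overline}
\newcommand{\QEDA}{\hfill$\blacksquare$}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Heat-Diffusion Routing Is Not Always Pareto Optimal:\\
A One-Link Counterexample and a Weaker Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Banirazi, Jonckheere and Krishnamachari on Heat-Diffusion
(HD) routing places the policy on the Pareto boundary of average delay and
average quadratic routing cost. That theorem has no simpler proof, because it is
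false. On a single link with alternating arrivals and cost factor above one, we
compute the whole performance region. It is convex, and HD lies in its interior
for every positive value of its control parameter. All hypotheses of the theorem
hold, with its informal substructure assumption read as a maximization over
flows. Networks with two and three links also refute the minimum delay and
throughput claims. We then prove a weaker result for a policy with rescaled link
weights. If capacities and cost factors are bounded, and the traffic remains
stabilizable after a small increase at every node, this policy is stable and its
cost approaches the minimum as its parameter tends to one. The proof is one
telescoping inequality and needs no independence or stationarity.
\end{abstract}

\section{Introduction}

A routing policy for a wireless network should keep its queues stable whenever
the traffic allows it. Back-Pressure (BP) does so using only current queues and
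channel states~\cite{TE92}. Stability leaves open how long packets wait and how
much their transmission costs, and one would like an equally simple policy that
balances the two optimally.

Banirazi, Jonckheere and Krishnamachari~\cite{BJK} proposed Heat-Diffusion (HD)
for this purpose. They state that (i)~HD is throughput optimal, (ii)~it minimizes
average backlog $\ol Q$ at parameter $\beta=0$ and average quadratic cost $\ol R$
at $\beta=1$, and (iii)~it traces the Pareto boundary of the $(\ol Q,\ol R)$
region as $\beta$ varies. Statement (iii), their Theorem~9, is the main result.

We set out to simplify its proof and found a counterexample instead. Take one
link with capacity $2$ and cost factor $2$, and let two packets arrive in every
other slot. At $\beta=1$, HD sends half of its queue in each slot and achieves
$(\ol Q,\ol R)=(2,\,20/9)$. Sending one packet per slot achieves $(3/2,\,2)$,
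which is better in both coordinates.

{\it Related works---}The closest work is~\cite{BJK}, whose model we keep and
whose arXiv version supplies all theorem numbers cited here. Its authors treat
multiclass networks in~\cite{BJK14}, and a decentralized protocol is evaluated
in~\cite{HDCP}. Our results do not bear on those experiments. We know of no earlier
counterexample to the theorems of~\cite{BJK}. The tradeoff between delay and
convex transmission cost on one link was studied by Berry and
Gallager~\cite{BG02}.

The rescaled policy that we analyze is not a new design. It is the
drift-plus-penalty rule~\cite{GNT06,NeelyBook} with a quadratic penalty, and it is
close to soft backpressure (see~\cite{ZRJ13}) and to the queue balancing of
Awerbuch and Leighton~\cite{AL93}. Max-weight rules have been analyzed without
statistical assumptions by Neely~\cite{Neely10}, against a finite lookahead
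benchmark, and by Lim, Jung and Andrews~\cite{LJA12}, against an adversary
constrained over time windows. We compare directly with the queues of another
policy. Potentials that measure the gap to a competitor are a standard device in
online scheduling~\cite{IMP11}.

{\it Contributions---}The results fall under five headings.

{\it (Pareto)} On one link with cost factor above one and alternating arrivals,
HD is strictly dominated for every $\beta\in(0,1]$, although the hypotheses of
\cite[Th.~9]{BJK}, made precise in Sec.~\ref{s:claim}, all hold
(Th.~\ref{t:pareto}). For a range of $\beta$, no continuous forwarding rule
minimizes the weighted objective on this link for all traffic (Th.~\ref{t:rule}).

{\it (Delay)} On a two-link path, HD has twice the backlog of another policy of
equal cost, for every $\beta$ including $0$ (Th.~\ref{t:delay}).

{\it (Throughput)} On a triangle with constant arrivals inside the capacity
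region, HD is unstable for every $\beta$ (Th.~\ref{t:unstable}).

{\it (Cost)} HD need not minimize $\ol R$ at $\beta=1$. If it is stable, its
averages converge and the substructure assumption holds, it does minimize a
quadratic cost of the {\it mean} flows (Th.~\ref{t:mean}).

{\it (Repair)} With bounded capacities and cost factors and positive slack in the
traffic, rescaled weights give stability and an approximate long-run tradeoff
(Ths.~\ref{t:stable} and~\ref{t:tradeoff}). This is weaker than Pareto optimality
and concerns a modified policy.

{\it Organization---}Section~\ref{s:prelim} fixes the model and the claim under
study. Sections~\ref{s:through}--\ref{s:pareto} examine throughput, delay, cost and
Pareto optimality. The main counterexample, in Sec.~\ref{s:pareto}, can be read
directly after Sec.~\ref{s:prelim}. Section~\ref{s:repair} treats the rescaled
policy, and Sec.~\ref{s:end} concludes.

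{\it Notation---}Vectors and matrices are bold. The operations
$x^+:=\max\{x,0\}$, $\preccurlyeq$ and $\odot$ (product) act entry by entry, and
$\Vert\cdot\Vert$ is the Euclidean norm. Node vectors omit the destination, so we
drop the subscript $\circ$ used in~\cite{BJK}.

\textit{\textbf{Note:}} The proofs are collected in Appendix~A. None of them uses
a result of~\cite{BJK}.

\section{Preliminaries}
\label{s:prelim}

The network is a directed graph $(\mathcal V,\mathcal E)$ with one destination
$d$. In slot $n=0,1,\dots$, node $i\ne d$ holds $q_i(n)$ packets and receives
$a_i(n)\geqslant0$ new ones. Link $ij$ has capacity $\mu_{ij}(n)$ and cost factor
$\rho_{ij}(n)\geqslant1$. Put $q_d:=0$ and $q_{ij}:=q_i-q_j$. As in the analysis
of~\cite{BJK}, packets are divisible. Queues start empty.

Interference is described by a set $\Pi\subseteq\{0,1\}^{\mathcal E}$ of
schedules, each of which activates at most one outgoing link per node. Under
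K-hop interference, with K $\geqslant1$, active links share no node. For K $=1$ this
is the only restriction. A flow $\bs f(n)$ is {\it admissible} if
$\bs0\preccurlyeq\bs f(n)\preccurlyeq\bs\pi\odot\bs\mu(n)$ for some
$\bs\pi\in\Pi$, and $f_{ij}(n)\leqslant q_i(n)$ on every link. Let $\bs B$ be the
incidence matrix without the row of $d$, so that $(\bs B^\top\bs q)_{ij}=q_{ij}$.
Then
\begin{equation}\label{e:queue}
\bs q(n+1)=\bs q(n)+\bs a(n)-\bs B\bs f(n).
\end{equation}

\subsection{Problem Statement}

For a process $x(n)$, write
$\ol x:=\limsup_{\tau\to\infty}\tau^{-1}\sum_{n<\tau}\Ex\,x(n)$. The two
objectives are the averages $\ol Q$ and $\ol R$ of
\[
Q(n):=\sum\nolimits_i q_i(n),\qquad
R(n):=\sum\nolimits_{ij}\rho_{ij}(n)f_{ij}(n)^2 .
\]
In~\cite{BJK} the upper limits are taken term by term. Our counterexamples hold
under either convention. The weighted problem is
\begin{equation}\label{e:weighted}
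\mathrm{Minimize}\quad(1-\beta)\,\ol Q+\beta\,\ol R .
\end{equation}

\begin{definition}
A policy is {\it stable} if $\ol Q<\infty$. Arrivals are {\it stabilizable} if
some policy is stable under them. They have {\it slack} $\epsilon$ if
$\bs a(n)+\epsilon\bs1$ is stabilizable.
\end{definition}

\begin{definition}
A {\it $\mathcal D$-class policy} decides from the current queues and channel
states. The {\it performance region} is the set of pairs $(\ol Q,\ol R)$ of stable
$\mathcal D$-class policies. Its {\it Pareto boundary} consists of the points at
which neither coordinate can be lowered without raising the other.
\end{definition}

\begin{definition}
{\it Alternating arrivals} at a node are $2,0,2,0,\dots$ or $0,2,0,2,\dots$, each
with probability $1/2$. A slot $n\geqslant1$ is {\it loaded} if $a(n-1)=2$.
\end{definition}

Alternating arrivals are bounded, stationary and ergodic, with mean $1$. They thus
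belong to the class admitted in the proofs of \cite[Ths.~2 and~3]{BJK}.

\subsection{Heat-Diffusion (HD) Policy}

Let $\vartheta_{ij}:=1$ if $j=d$ and $\vartheta_{ij}:=2$ otherwise. Given
$\beta\in[0,1]$, HD computes in each slot
\begin{equation}\label{e:hd}
\phi_{ij}:=\frac{1-\beta}{\vartheta_{ij}}+\frac{\beta}{\rho_{ij}},\qquad
\hat f_{ij}:=\min\{\phi_{ij}q_{ij}^+,\,\mu_{ij}\},\qquad
w_{ij}:=2\phi_{ij}q_{ij}\hat f_{ij}-\hat f_{ij}^{\,2}.
\end{equation}
It picks a schedule of largest total weight and sends $\hat f_{ij}$ on each active
link. Note that $0<\phi_{ij}\leqslant1$. If $\rho_{ij}=\vartheta_{ij}$ on all links,
the policy does not depend on $\beta$. We write $\bs\Phi:=\mathrm{diag}(\phi_{ij})$.

\subsection{The Pareto Claim}
\label{s:claim}

The claim rests on two assumptions. The first is stated informally in~\cite{BJK}.
It asks that the slot-by-slot choices of HD also maximize
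\[
\ol D(\ol{\bs f},\ol{\bs q}):=
2\,\ol{\bs f}^{\top}\ol{\bs\Phi}\bs B^\top\ol{\bs q}-\Vert\ol{\bs f}\Vert^2 ,
\]
but it does not name the competitors. Where it is applied, in the proof of
\cite[Th.~5]{BJK}, the queue vector of HD is held fixed and the flow varies. We
adopt the most demanding version of this reading, in which every nonnegative flow
competes. An example that satisfies it also satisfies each version with fewer
competing flows.

\begin{assumption}\label{a:sub}
The averages produced by HD satisfy
$\ol D(\ol{\bs f},\ol{\bs q})\geqslant\ol D(\bs g,\ol{\bs q})$ for all
$\bs g\succcurlyeq\bs0$.
\end{assumption}

\begin{assumption}\label{a:heat}
Some sequence of schedules gives every link an average capacity at least equal to
its heat flow. The heat flow is the solution of $\bs B\bs g=\ol{\bs a}$ that has the
form $\bs g=\ol{\bs\Phi}(\bs B^\top\bs p)^+$ for a node vector $\bs p$.
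\end{assumption}

\begin{claim}[{\cite[Th.~9]{BJK}}]\label{c:main}
Suppose that the arrivals are stabilizable, the interference is K-hop,
Assumptions~\ref{a:sub} and~\ref{a:heat} hold, and the performance region is
convex. Then HD operates on the Pareto boundary for $\beta\in[0,1]$.
\end{claim}

\begin{remark}
If $\ol{\bs q}$ were allowed to vary as well, $\ol D$ would have no maximum.
Keeping $c$ extra packets at every node other than $d$ leaves the flows unchanged
and adds $2c\sum_{id\in\mathcal E}\ol{\phi_{id}}\;\ol{f_{id}}$ to $\ol D$. The
rules~\eqref{e:threshold} below do this on one link. That reading would exclude
even a single link, whereas \cite{BJK} intends the assumption to cover almost all
mesh networks.
\end{remark}

Our examples satisfy Assumption~\ref{a:sub} because HD follows the diffusion law
exactly.

\begin{lemma}\label{l:fick}
Suppose that $\bs\Phi$ is constant, that $\bs f(n)=\bs\Phi\bs B^\top\bs q(n)$ in
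every slot, and that the time averages of $\Ex\,\bs q(n)$ converge. Then
Assumption~\ref{a:sub} holds.
\end{lemma}

\section{HD Throughput}
\label{s:through}

For large queue differentials, the HD weight is about
$2\phi_{ij}q_{ij}\mu_{ij}$, while the BP weight is $q_{ij}\mu_{ij}$. The extra
factor $\phi_{ij}$ can keep a necessary link idle forever.

\begin{theorem}[HD Instability]\label{t:unstable}
Consider links $1d$, $12$ and $2d$ under 1-hop interference, with capacities
$3,6,30$ and cost factors $1,2,1$, respectively. Let four packets arrive at node
$1$ in every slot. These arrivals have slack $1/2$, but for every $\beta\in[0,1]$,
HD gives $q_1(n)=n+3$ for all $n\geqslant1$.
\end{theorem}

This contradicts \cite[Th.~2]{BJK}, which requires neither assumption.

\begin{remark}
The proof in~\cite{BJK} uses its Lemma~2, according to which
$\bs\Phi\bs B^\top\bs x$ always lies in the range of $\bs B^\top$. On the triangle,
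every vector $\bs y$ in that range satisfies $y_{1d}=y_{12}+y_{2d}$. For
$\bs x=(1,0)$, however, $\bs\Phi\bs B^\top\bs x=(1,\frac12,0)$.
\end{remark}

\section{HD Delay at $\beta=0$}
\label{s:delay}

At $\beta=0$, HD sends at most half of the queue differential on a link that does
not end at $d$. This leaves a standing backlog that may serve no purpose.

\begin{theorem}[HD Excess Delay]\label{t:delay}
Consider the path $1\to2\to d$ under 1-hop interference, with both capacities equal
to $\mu\geqslant2$, cost factors $\rho_{12}=2$ and $\rho_{2d}=1$, and alternating
arrivals at node $1$ only. Assumptions~\ref{a:sub} and~\ref{a:heat} hold. For every
$\beta\in[0,1]$, HD achieves $(\ol Q,\ol R)=(4,6)$, while another
$\mathcal D$-class policy achieves $(2,6)$. For $\mu=2$, the performance region is
the convex set $[2,\infty)\times\{6\}$.
\end{theorem}

Every $\mu\geqslant2$ contradicts the minimum delay statement \cite[Th.~3]{BJK}. At
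$\mu=2$ the load is stabilizable, though it has no positive slack, and the example
contradicts \cite[Cor.~1]{BJK} and Claim~\ref{c:main} for every $\beta$.

\section{HD Routing Cost at $\beta=1$}
\label{s:cost}

The heat equation describes mean flows, so it controls $(\ol{f_{ij}})^2$. The cost
$\ol R$ involves $\ol{f_{ij}^2}$, which also counts fluctuations. The two are
identified in the proof of \cite[Th.~8]{BJK}. The statement about mean flows can be
retained. It is Thomson's principle~\cite{DS84} in the directed form considered
in~\cite{BJK}.

\begin{theorem}[HD Mean Flow]\label{t:mean}
Suppose that the cost factors are bounded, HD is stable, the time averages of
$\Ex\,\bs a(n)$ and $\Ex\,\bs f(n)$ converge, and Assumption~\ref{a:sub} holds. Then
$\ol{\bs f}$ is the unique minimizer of $\sum_{ij}g_{ij}^2/\ol{\phi_{ij}}$ subject to
$\bs g\succcurlyeq\bs0$ and $\bs B\bs g=\ol{\bs a}$. For $\beta=1$ and constant cost
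factors, this objective is $\sum_{ij}\rho_{ij}g_{ij}^2$.
\end{theorem}

Assumption~\ref{a:sub} does most of the work here, since it is equivalent to the
diffusion law $\ol{\bs f}=\ol{\bs\Phi}(\bs B^\top\ol{\bs q})^+$. The next section
shows that it does not suffice to minimize $\ol R$.

\section{Pareto Optimality}
\label{s:pareto}

Throughout this section the network is one link $1\to d$, with capacity $2$ and
constant cost factor $\rho>1$. Every K-hop model applies trivially. HD sends
$\min\{\phi q,2\}$, where $\phi=1-\beta+\beta/\rho$.

\subsection{Performance Region of a Single Link}

We compare HD with the $\mathcal D$-class rules
\begin{equation}\label{e:threshold}
f=\min\{(q-c)^+,\,1+t\},\qquad c\geqslant0,\quad 0\leqslant t\leqslant1 .
\end{equation}
Under alternating arrivals, such a rule keeps $c$ packets in reserve and splits
each new pair into portions $1+t$ and $1-t$. HD settles into a split of the same
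kind. For $\phi<1$ it keeps a positive reserve, which adds delay and saves no cost.

\begin{theorem}[Failure of HD Pareto Optimality]\label{t:pareto}
Let the link have alternating arrivals.
\begin{enumerate}
\item[(a)] The performance region is the convex set
\begin{equation}\label{e:region}
\bigl\{(Q,R):\ \rho+\rho\bigl((3-2Q)^+\bigr)^2\leqslant R\leqslant2\rho\bigr\}.
\end{equation}
Rule~\eqref{e:threshold} achieves $\bigl(c+\frac{3-t}2,\ \rho(1+t^2)\bigr)$.
\item[(b)] Let $\beta\in(0,1]$ and $s:=\phi/(2-\phi)\in(0,1)$. The arrivals have
positive slack, Assumptions~\ref{a:sub} and~\ref{a:heat} hold, and HD achieves
\begin{equation}\label{e:point}
\ol Q=\frac{3-s}{2}+\frac{(1-s)^2}{2s},\qquad \ol R=\rho\,(1+s^2).
\end{equation}
\end{enumerate}
Hence, for every $\beta\in(0,1]$, rule~\eqref{e:threshold} with $c=0$ and $t$
slightly below $s$ has strictly smaller delay and strictly smaller cost than HD.
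In particular, Claim~\ref{c:main} is false.
\end{theorem}

At $\beta=1$, the cost of HD exceeds the attainable minimum $\rho$ by
$\rho/(2\rho-1)^2$. This also contradicts \cite[Th.~8]{BJK}.

\begin{remark}
The introduction of~\cite{BJK} describes the cost through squared mean flows. With
that definition, every stable policy on this link has cost $\rho$, and the region is
$[1,\infty)\times\{\rho\}$. It is again convex, and HD with $\beta>0$ misses its
only Pareto point.
\end{remark}

\subsection{Other Arrivals and Other Forwarding Rules}

\begin{remark}
Periodicity makes the region easy to compute, but it is not the reason that HD is
dominated. Let the arrivals be i.i.d.\ in $[m,2]$, with $m>0$, mean $\lambda$ and
variance $\sigma^2>0$. For $0<\psi\leqslant1$, send $f=m+\psi(q-m)$ from slot $1$
onward, when $q\geqslant m$. Then $f(n+1)=(1-\psi)f(n)+\psi a(n)$, so $f\leqslant2$,
and the mean and variance of $f(n)$ converge to give
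\[
\ol Q=m+\frac{\lambda-m}{\psi},\qquad
\ol R=\rho\Bigl(\lambda^2+\frac{\psi\,\sigma^2}{2-\psi}\Bigr).
\]
The same formulas describe HD when $(m,\psi)$ is replaced by $(0,\phi)$. If
$\phi<1$, taking $\psi$ slightly below $\phi$ improves both coordinates. The offset
plays the role of the place-holder backlog of~\cite{HN09}. We make no claim about
convexity of the region for these arrivals.
\end{remark}

One might hope to recover exact optimality by choosing a better function of the
queue. No continuous function that is fixed independently of the traffic can do so
for all $\beta$.

\begin{theorem}[No Universal Continuous Rule]\label{t:rule}
Let $1/(1+4\rho)<\beta<1$. No continuous admissible rule $f=h(q)$ solves
\eqref{e:weighted} on this link both for alternating arrivals and for all constant
arrivals $a(n)\equiv\lambda\in(0,2)$.
\end{theorem}

\section{Normalized HD Policy}
\label{s:repair}

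Give each link a resistance $r_{ij}(n)\geqslant1$. The {\it normalized HD} policy
schedules and forwards as HD does, but with
\begin{equation}\label{e:nhd}
\hat f_{ij}:=\min\{q_{ij}^+/r_{ij},\,\mu_{ij}\},\qquad
w_{ij}:=2q_{ij}\hat f_{ij}-r_{ij}\hat f_{ij}^{\,2}.
\end{equation}
Its flows are admissible because $\hat f_{ij}\leqslant q_i$. For
$r_{ij}=1/\phi_{ij}$, the only change from~\eqref{e:hd} is that each weight is
divided by $\phi_{ij}$.

In this section, the total capacity of the links at any node is at most a constant
$M$. We put $N:=|\mathcal V|-1$ and $E_n(\bs g):=\sum_{ij}r_{ij}(n)g_{ij}^2$. No
statistical assumption is made on arrivals or channels.

\subsection{Key Property and Throughput}

When two policies face the same traffic, the arrivals cancel from the difference of
their queues. This yields a bound on every sample path.

\begin{lemma}\label{l:compare}
Let $\epsilon\geqslant0$ and $L:=M+\epsilon$. Run normalized HD on arrivals
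$\bs a(n)$. On the same channels, run any policy on arrivals
$\bs a(n)+\epsilon\bs1$, and mark its quantities with a prime. The second policy may
know the future. Then, for every $\tau$,
\begin{equation}\label{e:compare}
\sum_{n<\tau}\bigl(2\epsilon\,Q(n)+E_n(\bs f(n))\bigr)\leqslant
\sum_{n<\tau}\bigl(E_n(\bs f'(n))+2L\,Q'(n)+NL^2\bigr).
\end{equation}
\end{lemma}

\begin{theorem}[Normalized HD Stability]\label{t:stable}
With bounded capacities and resistances, normalized HD is stable under all arrivals
that have positive slack. If the cost factors are bounded, this applies to
$r_{ij}=1/\phi_{ij}$ for every $\beta\in[0,1]$. It then applies to the original HD
as well, provided that in each slot $\phi_{ij}(n)$ is the same on all links.
\end{theorem}

\subsection{Tradeoff between Delay and Cost}

To let $\beta$ act as a weight on the cost, we combine resistances rather than
their reciprocals.

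\begin{theorem}[Normalized HD Tradeoff]\label{t:tradeoff}
Let the capacities and cost factors be bounded. For $0<\beta<1$, run normalized HD
with $r_{ij}=\vartheta_{ij}+\frac{\beta}{1-\beta}\rho_{ij}$.
\begin{enumerate}
\item[(a)] Under K-hop interference, its flow in each slot minimizes
\[
(1-\beta)\Vert\bs q-\bs B\bs g\Vert^2+\beta\sum\nolimits_{ij}\rho_{ij}g_{ij}^2
\]
over admissible $\bs g$. It is thus Pareto optimal, within that slot, for the squared
residual backlog and the routing cost.
\item[(b)] For every $\epsilon\geqslant0$ and every competitor as in
Lem.~\ref{l:compare},
\[
\ol{\,2\epsilon(1-\beta)Q+\beta R\,}\ \leqslant\
\beta\,\ol{R'}+(1-\beta)\bigl(4L\,\ol{Q'}+NL^2\bigr).
\]
\item[(c)] Suppose that the arrivals have positive slack, and let $R^*$ be the
infimum of $\ol R$ over all stable policies. As $\beta\to1$, we have
$\ol R\to R^*$ and $\ol Q=O\bigl(1/(1-\beta)\bigr)$.
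\end{enumerate}
\end{theorem}

Part (a) is the form in which the weighted-sum argument of~\cite{BJK} is valid.
Part (c) is a guarantee of the familiar drift-plus-penalty type~\cite{NeelyBook}.

\section{Conclusion}
\label{s:end}

HD need not be Pareto optimal, even on one link where it follows the diffusion law
in every slot. The claims of minimum cost, minimum delay and maximum throughput
fail on one, two and three links, respectively. With bounded capacities and cost
factors and positive slack, normalized weights restore stability and give an
approximate long-run tradeoff. Exact minimization of the weighted objective for all
traffic and all $\beta$ requires more than a fixed continuous function of the
current queue.

\section*{Appendix A\\Proof of Theorems and Lemmas}

\subsection*{Proof of Lemma~\ref{l:fick}}

Averaging gives $\ol{\bs f}=\bs\Phi\bs B^\top\ol{\bs q}$. Hence
$\ol D(\bs g,\ol{\bs q})=\Vert\ol{\bs f}\Vert^2-\Vert\bs g-\ol{\bs f}\Vert^2$, which
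is largest at $\bs g=\ol{\bs f}$. \QEDA

\subsection*{Proof of Theorem~\ref{t:unstable} (HD Instability)}

Any two links share a node, so one link is active per slot. For every $\beta$ we
have $\phi_{1d}=\phi_{2d}=1$ and $\phi_{12}=1/2$. In a state $(q_1,q_2)=(z,0)$ with
$z\geqslant4$,
\[
w_{1d}=6z-9,\qquad w_{2d}=0,\qquad
w_{12}=\begin{cases}z^2/4\leqslant3z&\text{if }z\leqslant12,\\
6z-36&\text{if }z>12.\end{cases}
\]
Link $1d$ is the strict winner. It sends three packets, and the next state is
$(z+1,0)$. Since $\bs q(1)=(4,0)$, we get $q_1(n)=n+3$.

Now add $1/2$ to the arrivals at both nodes. In each block of five slots, activate
link $12$ four times and link $2d$ once, sending as much as possible. Per block,
node $1$ receives $22.5$ packets and is offered service $24$. Node $2$ receives at
most $26.5$ and is offered $30$. Both queues stay bounded. \QEDA

\subsection*{Proof of Theorem~\ref{t:delay} (HD Excess Delay)}

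Here $\phi_{12}=1/2$ and $\phi_{2d}=1$. From a state $(z,0)$ with $0<z\leqslant4$ in
a loaded slot, HD moves through
\[
(z,0)\ \longrightarrow\ (z/2,\,z/2)\ \longrightarrow\ (z/2+2,\,0).
\]
In each step only one link has a nonzero differential, and its flow
$z/2\leqslant2$ is not cut by the capacity. Thus $\bs f=\bs\Phi\bs B^\top\bs q$ in
every slot. Starting from $2$, the value $z$ increases to $4$. In the limit the total
queue is $4$ and each link carries two packets in every other slot, so
$(\ol Q,\ol R)=(4,6)$. Lemma~\ref{l:fick} gives Assumption~\ref{a:sub}. The heat flow
is $1$ on each link, and activating the links in turn offers each of them
$\mu/2\geqslant1$. This gives Assumption~\ref{a:heat}.

For $c\geqslant0$, consider the following rule. If $q_2>0$, send $\min\{q_2,2\}$ on
link $2d$. Otherwise send $\min\{(q_1-c)^+,2\}$ on link $12$. A loaded state
$(c+z,0)$ with $z\leqslant2$ leads in two slots to $(c+\min\{z,0\}+2,\,0)$. The state
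therefore ends up alternating between $(c+2,0)$ and $(c,2)$, which achieves
$(c+2,6)$.

Finally, let $\mu=2$ and take any stable policy. Put
$\delta:=2-f_{12}-f_{2d}\geqslant0$. By~\eqref{e:queue},
\[
\Ex\{2q_1(\tau)+q_2(\tau)\}=\sum\nolimits_{n<\tau}\Ex\,\delta(n).
\]
This is nondecreasing in $\tau$, so stability forces it to be bounded. Hence
$\Ex\,\delta(n)\to0$, and the average flow on each link converges to $1$. Since only
one link is active, the flow $f$ on either link satisfies
$0\leqslant2f-f^2\leqslant2\delta$. Its average square therefore converges to $2$, and
$\ol R=6$. Also $Q\geqslant2-\delta$, so $\ol Q\geqslant2$. \QEDA

\subsection*{Proof of Theorem~\ref{t:mean} (HD Mean Flow)}

By stability, $\Ex\,Q(\tau)$ is bounded along a subsequence. Averaging
\eqref{e:queue} along it gives $\bs B\ol{\bs f}=\ol{\bs a}$. Put
$\bs u:=\bs B^\top\ol{\bs q}$. Maximizing $\ol D$ link by link shows that
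Assumption~\ref{a:sub} means $\ol{\bs f}=\ol{\bs\Phi}\bs u^+$. In particular,
$(\bs u^+)^\top\ol{\bs f}=\bs u^\top\ol{\bs f}$. Write
$J(\bs g):=\sum_{ij}g_{ij}^2/\ol{\phi_{ij}}$. For $\bs g\succcurlyeq\bs0$ with
$\bs B\bs g=\ol{\bs a}$,
\[
J(\bs g)-J(\ol{\bs f})-J(\bs g-\ol{\bs f})
=2(\bs u^+)^\top(\bs g-\ol{\bs f})
\geqslant2\bs u^\top(\bs g-\ol{\bs f})
=2\,\ol{\bs q}^\top\bs B(\bs g-\ol{\bs f})=0 .
\]
So $J(\bs g)>J(\ol{\bs f})$ unless $\bs g=\ol{\bs f}$. \QEDA

\subsection*{Proof of Theorem~\ref{t:pareto} (Failure of HD Pareto Optimality)}

{\it Every point of \eqref{e:region} is achieved.} Run rule~\eqref{e:threshold}, and
let $z$ be the value of $q-c$ in a loaded slot. Initially $z=2-c$. If $z\leqslant2$,
this slot and the next send $z^+$ packets in total, so the next value of $z$ is
$\min\{z,0\}+2$. After finitely many steps $z$ stays at $2$. The queue then
alternates between $c+2$ and $c+1-t$, and the flow between $1+t$ and $1-t$. This
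gives the pair stated in (a). These pairs fill~\eqref{e:region} as $c$ and $t$ vary.

{\it No other point is achieved.} Take any stable policy. We have
$\sum_{n<\tau}\Ex f(n)=\tau-\Ex\,q(\tau)$, and $\Ex\,q(\tau)$ is bounded along a
subsequence. Hence $\ol f=1$. From $f\leqslant q$ and $f^2\leqslant2f$ we get
$\ol Q\geqslant1$ and $\ol R\leqslant2\rho$. Put $t:=(3-2\ol Q)^+\in[0,1]$.

For a loaded slot $n$, write $x:=f(n)$ and $y:=f(n+1)$. Then
$q(n)+q(n+1)\geqslant4-x$. Bounding $x^2$ and $y^2$ below by their tangents at $1+t$
and $1-t$, respectively, gives
\[
x^2+y^2+4t\bigl(q(n)+q(n+1)\bigr)\geqslant2(1-t)(x+y)+2(8t-1-t^2).
\]
These pairs of slots cover all but at most three slots of any initial interval.
Averaging therefore yields
\[
\ol R/\rho+4t\,\ol Q\geqslant2(1-t)+8t-1-t^2=1+6t-t^2 .
\]
By the choice of $t$, we have $4t\,\ol Q=6t-2t^2$, and so
$\ol R\geqslant\rho(1+t^2)$. The set~\eqref{e:region} is convex because it is the
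epigraph of a convex function cut by a half-plane. This proves (a).

{\it The operating point of HD.} For $\beta>0$ we have $0<\phi<1$. While $f=\phi q$,
the queue in successive loaded slots follows $z\mapsto(1-\phi)^2z+2$. It starts at
$2$ and increases to the fixed point $z^*=2/(\phi(2-\phi))$. Since
$\phi z^*=1+s<2$, the capacity never binds, and $f=\phi q$ in every slot. The flows
in a loaded slot and in the following slot converge to $1+s$ and
$(1-\phi)(1+s)=1-s$. Thus $\ol R=\rho(1+s^2)$ and $\ol Q=1/\phi=(1+s)/(2s)$, which
is~\eqref{e:point}.

{\it The hypotheses.} Lemma~\ref{l:fick} gives Assumption~\ref{a:sub}. The heat flow
is $1$, and the link can be offered capacity $2$ in every slot. This gives
Assumption~\ref{a:heat} and positive slack, and proves (b).

Finally, take $c=0$ and any $t\geqslant0$ with $s-(1-s)^2/s<t<s$. By (a) and
\eqref{e:point}, this rule is strictly better than HD in both coordinates. \QEDA

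\subsection*{Proof of Theorem~\ref{t:rule} (No Universal Continuous Rule)}

Suppose that $h$ is such a rule, and let $a(n)\equiv\lambda\in(0,2)$. As in the
preceding proof, a stable policy has $\ol f=\lambda$. Hence $\ol Q\geqslant\lambda$
and, since $f^2\geqslant2\lambda f-\lambda^2$, also $\ol R\geqslant\rho\lambda^2$. The
rule $f=\min\{q,2\}$ attains both bounds, so $h$ must give $\ol Q=\lambda$.

Now $q(n)\geqslant\lambda$ for $n\geqslant1$. The nonnegative numbers
$q(n)+q(n+1)-2\lambda$ have average zero, so they tend to zero along a subsequence.
Along it, $q(n)\to\lambda$ and $h(q(n))=q(n)+\lambda-q(n+1)\to\lambda$. By
continuity, $h(\lambda)=\lambda$, and then $h(2)=2$.

Under alternating arrivals, $h$ therefore acts as rule~\eqref{e:threshold} with
$c=0$ and $t=1$. For $c=0$, the objective~\eqref{e:weighted} equals
$(1-\beta)(3-t)/2+\beta\rho(1+t^2)$. Its derivative at $t=1$ is
$2\beta\rho-(1-\beta)/2>0$. A slightly smaller $t$ does better, which is a
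contradiction. \QEDA

\subsection*{Proof of Lemma~\ref{l:compare}}

In~\eqref{e:nhd}, $\hat f_{ij}$ maximizes $2q_{ij}g-r_{ij}g^2$ over
$0\leqslant g\leqslant\mu_{ij}$, and $w_{ij}$ is the maximum value. The schedule
maximizes the sum of these values. Hence, whenever
$\bs0\preccurlyeq\bs g\preccurlyeq\bs\pi\odot\bs\mu$ for some $\bs\pi\in\Pi$,
\begin{equation}\label{e:key}
2\bs q^\top\bs B\bs g-E_n(\bs g)\leqslant2\bs q^\top\bs B\bs f-E_n(\bs f).
\end{equation}
Put $\bs x:=\bs q-\bs q'$. By~\eqref{e:queue}, its increment in slot $n$ is
$\bs v:=\bs B(\bs f'-\bs f)-\epsilon\bs1$, whose entries are at most $L$ in absolute
value. Using~\eqref{e:key} with $\bs g=\bs f'$,
\begin{align*}
\Vert\bs x+\bs v\Vert^2-\Vert\bs x\Vert^2
&=2\bs q^\top\bs v-2\bs q'^{\top}\bs v+\Vert\bs v\Vert^2\\
&\leqslant E_n(\bs f')-E_n(\bs f)-2\epsilon Q+2LQ'+NL^2 .
\end{align*}
Summed over $n<\tau$, the left side is $\Vert\bs x(\tau)\Vert^2\geqslant0$. This
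is~\eqref{e:compare}. \QEDA

\subsection*{Proof of Theorem~\ref{t:stable} (Normalized HD Stability)}

Choose $\epsilon>0$ and a competitor with $\ol{Q'}<\infty$. The terms $E_n(\bs f')$
are bounded, so averaging~\eqref{e:compare} gives $\ol Q<\infty$. Next,
$1\leqslant1/\phi_{ij}\leqslant\max\{2,\rho_{ij}\}$, so bounded cost factors give bounded
resistances. If $\phi_{ij}(n)$ is common to all links, the weights \eqref{e:hd} and
\eqref{e:nhd} differ by a common positive factor, and the two policies coincide.
\QEDA

\subsection*{Proof of Theorem~\ref{t:tradeoff} (Normalized HD Tradeoff)}

(a) The links used by an admissible $\bs g$ share no node, and none of them leaves
$d$. Hence $\Vert\bs B\bs g\Vert^2=\sum_{ij}\vartheta_{ij}g_{ij}^2$, an observation that
also underlies \cite[Lem.~4]{BJK}. The objective therefore equals
$(1-\beta)\bigl(\Vert\bs q\Vert^2-2\bs q^\top\bs B\bs g+E_n(\bs g)\bigr)$, which
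$\bs f$ minimizes by~\eqref{e:key}.

(b) Each node sends at most $\min\{M,q_i'\}$ packets, on at most one link. Thus
$\sum_{ij}\vartheta_{ij}(f'_{ij})^2\leqslant2LQ'$, and so
\[
(1-\beta)E_n(\bs f')\leqslant\beta R'+2(1-\beta)LQ',\qquad
(1-\beta)E_n(\bs f)\geqslant\beta R .
\]
Multiply~\eqref{e:compare} by $1-\beta$, insert these bounds and average.

(c) Apply (b) with a fixed $\epsilon>0$ and a fixed stable competitor. This gives
$\ol Q=O(1/(1-\beta))$. In particular the policy is stable, so $\ol R\geqslant R^*$.
Now apply (b) with $\epsilon=0$ and any stable competitor. This gives
$\limsup_{\beta\to1}\ol R\leqslant\ol{R'}$. Taking the infimum over competitors
completes the proof. \QEDA

\end{document}
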